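# Short proofs of the conjugacy and minimax theorems for closed saddle-functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We write ri for the relative interior and $\langle\cdot,\cdot\rangle$ for the inner product. Following Rockafellar [7], a *saddle-element* $\{A,B,K\}$ consists of non-empty convex sets $A\subseteq R^m$, $B\subseteq R^n$ and a real function $K$ on $A\times B$, concave in the first argument and convex in the second. It is *closed* if $K(x,\cdot)$, extended by $+\infty$, is a closed convex function for each $x\in\operatorname{ri}A$, and $K(\cdot,y)$, extended by $-\infty$, is a closed concave function for each $y\in\operatorname{ri}B$. Two saddle-elements on the same $A\times B$ are *equivalent* if they differ only at *corner points*, where $x\notin\operatorname{ri}A$ and $y\notin\operatorname{ri}B$. The *lower* and *upper conjugates* are

$$
\begin{aligned}
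\underline L(u,v)&=\sup_y\inf_x\,\{\langle x,u\rangle+\langle y,v\rangle-K(x,y)\},\\
\overline L(u,v)&=\inf_x\sup_y\,\{\langle x,u\rangle+\langle y,v\rangle-K(x,y)\},
\end{aligned}\tag{1.1}
$$

with $x\in A$ and $y\in B$. The same formulas, taken over $R^m\times R^n$, serve for *saddle-functions*, which are defined everywhere and may have infinite values.

The main theorem of [7], its Theorem 4, says that (1.1) sets up a symmetric one-to-one correspondence among equivalence classes of closed saddle-functions. This extends Fenchel's conjugacy [4]. Its principal application, Theorem 8 of [7], is a minimax theorem for closed saddle-elements with recession conditions in place of compactness. We prove both under their original hypotheses. The conjugacy theorem is proved in §3 and put into the language of saddle-elements in §4. The minimax theorem is proved in §5, independently of §§3 and 4.

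The proofs in [7] go through a calculus of partial closures. The simplest treatment known to us is Rockafellar's later one [8], [9, §§33–37]; see also McLinden [5]. It first identifies each closed class with a closed convex function of both variables, using the biconjugation theorem and the partial closures, and then reads off the conjugate class. The minimax theorem follows in [9, §37] after the support functions of the conjugate's effective domains have been computed.

Our proof of conjugacy needs neither that identification nor the tools behind it. In [7], closedness is defined by the impossibility of lowering a certain pair of convex functions. We observe that the pairs in question are exactly the minimal solutions of one inequality, and that this inequality is symmetric in the two functions. Conjugation just interchanges them. The argument uses no closure operation, biconjugation, separation theorem or topology, and improper functions need no separate treatment. For the minimax theorem we separate one convex set of affine functions from a half-line. The normal vector is either an optimal point or a direction forbidden by the hypothesis.

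Several ingredients are borrowed. The two convex functions are the partial conjugates of [8], which up to sign are the "parents" of Attouch and Wets [1]. The description of conjugate functions as minimal pairs in Fenchel's inequality is Moreau's [6], and De Lara [3] has applied it to a Lagrangian paired with a perturbation function. Our contribution in §3 is to match such minimality directly with closedness in the sense of [7]. The proof in §5 streamlines the familiar separation argument for the epigraph of an optimal-value function, as in Rockafellar [10] and Bertsekas [2].

## 2. Facts about convex functions.

A function $f$ with values in $[-\infty,+\infty]$ is *convex* if its epigraph is convex or, equivalently, if its strict epigraph is convex. It is *concave* if $-f$ is convex. Intersecting epigraphs and projecting strict epigraphs gives the only fact needed in §3:

**(A)** *A supremum of convex functions is convex. If $f(x,v)$ is jointly convex, then $\inf_v f(x,v)$ is convex in $x$.*

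The rest of this section is for §§4 and 5. Put $\operatorname{dom}f=\{f<+\infty\}$. As in [7], $\operatorname{cl}f$ is the supremum of the affine minorants of $f$, and $f$ is *closed* if $\operatorname{cl}f=f$. Written out, the definition is

$$
(\operatorname{cl}f)(y)=\sup_v\Big\{\langle y,v\rangle-\sup_z\{\langle z,v\rangle-f(z)\}\Big\}.\tag{2.1}
$$

For concave functions one takes the infimum of the affine majorants. We use three textbook facts, together with their concave counterparts.

**(B)** *If $f$ is convex on $R^n$, then $\operatorname{cl}f=f$ on $\operatorname{ri}(\operatorname{dom}f)$. If $f$ also has an affine minorant, then $\operatorname{cl}f=+\infty$ outside $\operatorname{cl}(\operatorname{dom}f)$.* See [9, Theorems 7.2, 7.4, 12.1].

**(C)** *A real convex function $f$ on a non-empty convex set $B\subseteq R^n$ has the same infimum over $\operatorname{ri}B$ as over $B$.* Indeed, if $y\in B$, $y'\in\operatorname{ri}B$ and $0<\lambda\le1$, then $(1-\lambda)y+\lambda y'$ lies in $\operatorname{ri}B$, and $f$ is at most $(1-\lambda)f(y)+\lambda f(y')$ there. Let $\lambda\to0$.

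**(D)** *For disjoint non-empty convex sets $H,T\subseteq R^k$, there is a linear function $\ell$ with $\ell(p)\ge\ell(q)$ for all $p\in H$, $q\in T$, the inequality being strict for some pair.* See [9, Theorems 11.1, 11.3].

## 3. Conjugate saddle-functions.

A *saddle-function* is a map $K:R^m\times R^n\to[-\infty,+\infty]$ that is concave in $x$ and convex in $y$. Put

$$
F_K(x,v)=\sup_y\{\langle y,v\rangle-K(x,y)\},\qquad
G_K(u,y)=\sup_x\{K(x,y)-\langle x,u\rangle\}.\tag{3.1}
$$

In this notation the definitions of [7, §3] read as follows. A saddle-function $K'$ is a *minimax extension* of $K$ if $F_{K'}\le F_K$ and $G_{K'}\le G_K$. It is *equivalent* to $K$ if both are equalities. Finally, $K$ is *closed* if it is equivalent to each of its minimax extensions.

Call a pair $(F,G)$ of convex functions on $R^m\times R^n$ a *bracket* if

$$
\langle y,v\rangle-F(x,v)\le\langle x,u\rangle+G(u,y)\qquad\text{for all }x,y,u,v.\tag{3.2}
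$$

Brackets are ordered pointwise in both components. For real $c$ and extended real $s,t$, the inequalities $c-s\le t$ and $c-t\le s$ are equivalent. Hence $(F,G)$ *is a bracket if and only if $(G,F)$ is, and it is minimal if and only if $(G,F)$ is.*

Let $[F,G]$ be the set of saddle-functions $K$ such that $K(x,y)$ always lies between the two sides of (3.2). By (3.1),

$$
K\in[F,G]\iff (F_K,G_K)\le(F,G).\tag{3.3}
$$

**Lemma 1.** (a) *For every saddle-function $K$, the pair $(F_K,G_K)$ is a bracket.*

(b) *For every bracket $(F,G)$, the set $[F,G]$ has a least and a greatest member, namely*

$$
\underline K(x,y)=\sup_v\{\langle y,v\rangle-F(x,v)\},\qquad
\overline K(x,y)=\inf_u\{\langle x,u\rangle+G(u,y)\}.\tag{3.4}
$$

(c) *A saddle-function $K$ is closed if and only if $(F_K,G_K)$ is minimal. If $(F,G)$ is minimal, then $[F,G]$ is the equivalence class of saddle-functions whose bracket is $(F,G)$.*

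*Proof.* (a) Both functions are convex by (A), and $K(x,y)$ lies between the two sides of (3.2).

(b) By (A), $\underline K$ is convex in $y$, and $-\underline K=\inf_v\{F(x,v)-\langle y,v\rangle\}$ is convex in $x$. So $\underline K$ is a saddle-function, and likewise $\overline K$. Now (3.2) says that $\underline K\le\overline K$, and $[F,G]$ consists of the saddle-functions between the two.

(c) If $(F_K,G_K)$ is minimal, then $K$ is closed by (a). Conversely, let $K$ be closed and let $(F,G)\le(F_K,G_K)$ be a bracket. By (b) there is some $K'\in[F,G]$, and then

$$
(F_{K'},G_{K'})\le(F,G)\le(F_K,G_K).
$$

Closedness makes the outer pairs equal, so $(F,G)=(F_K,G_K)$. The last assertion follows from (3.3) and (a). ∎

**Theorem 1** ([7, Theorem 4]). *Let $K$ be a closed saddle-function. Its conjugates $\underline L$ and $\overline L$ depend only on the equivalence class of $K$, and they are the least and greatest members of an equivalence class of closed saddle-functions. For any $L$ in that class, the lower and upper conjugates of $L$ are the least and greatest members of the class of $K$.*

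*Proof.* By Lemma 1(c), the bracket $(F,G)=(F_K,G_K)$ is minimal and the class of $K$ is $[F,G]$. Substituting (3.1) in (1.1) gives

$$
\underline L(u,v)=\sup_y\{\langle y,v\rangle-G(u,y)\},\qquad
\overline L(u,v)=\inf_x\{\langle x,u\rangle+F(x,v)\}.\tag{3.5}
$$

These are the formulas (3.4) for the bracket $(G,F)$, which is also minimal. So $\underline L$ and $\overline L$ are the least and greatest members of the closed class $[G,F]$. Every $L$ in this class has bracket $(G,F)$, and the same computation applied to $L$ leads back to $[F,G]$. ∎

## 4. Conjugate saddle-elements.

We now obtain the finite-valued form of Theorem 1 announced in [7, §1]. It includes the comparison of $\underline L$ with $\overline L$ made in the corollary to [7, Theorem 4].

The *extension* of a saddle-element $\{A,B,K\}$ is defined by

$$
K(x,y)=+\infty\ \text{ if }x\in A,\ y\notin B,\qquad K(x,y)=-\infty\ \text{ if }x\notin A.\tag{4.1}
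$$

It is a saddle-function, and it has the same conjugates (1.1) as the saddle-element. For any saddle-function $K$, comparison with (2.1) shows that the functions (3.4) belonging to $(F_K,G_K)$ are

$$
\underline K(x,\cdot)=\operatorname{cl}K(x,\cdot),\qquad \overline K(\cdot,y)=\operatorname{cl}K(\cdot,y).\tag{4.2}
$$

Call a minimal bracket *proper* unless it is one of the constant pairs $(+\infty,-\infty)$ and $(-\infty,+\infty)$. Its *domains* are the sets

$$
A=\{x\mid F(x,v)<+\infty\text{ for some }v\},\qquad B=\{y\mid G(u,y)<+\infty\text{ for some }u\}.
$$

**Lemma 2.** *Let $(F,G)$ be a proper minimal bracket. Its domains $A$ and $B$ are non-empty and convex, and*

$$
\underline K(x,y)>-\infty\iff x\in A,\qquad \overline K(x,y)<+\infty\iff y\in B.\tag{4.3}
$$

*Moreover $\underline K(x,y)=\overline K(x,y)$ in each of the cases*

$$
y\in\operatorname{ri}B;\qquad x\in A,\ y\notin\operatorname{cl}B;\qquad x\in\operatorname{ri}A;\qquad x\notin\operatorname{cl}A,\ y\in B.\tag{4.4}
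$$

*The restrictions to $A\times B$ of the members of $[F,G]$ are equivalent closed saddle-elements, and their extensions belong to $[F,G]$.*

*Proof.* The domains are projections of convex sets. If $A$ were empty, then $F\equiv+\infty$, and minimality would force $G\equiv-\infty$. The same argument applies to $B$. Formula (4.3) is read off from (3.4).

Since $\overline K$ has bracket $(F,G)$, formula (4.2) gives $\underline K(x,\cdot)=\operatorname{cl}\overline K(x,\cdot)$. Also $\operatorname{dom}\overline K(x,\cdot)=B$ by (4.3). So (B) yields equality in the first two cases of (4.4), and the other two are symmetric.

Let $K\in[F,G]$. It is finite on $A\times B$. For $x\in\operatorname{ri}A$, the function $K(x,\cdot)=\underline K(x,\cdot)=\overline K(x,\cdot)$ is closed, has effective domain $B$, and does not depend on the choice of $K$. The corresponding statement holds for $y\in\operatorname{ri}B$. Thus the restrictions are closed and equivalent. Their extensions lie between $\underline K$ and $\overline K$ by (4.3). ∎

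**Lemma 3.** *The extension $K$ of a closed saddle-element $\{A,B,K\}$ is a closed saddle-function. Its bracket is proper, has domains $A$ and $B$, and depends only on the equivalence class of the saddle-element.*

*Proof.* By (C) and (4.1), at all points,

$$
F_K(x,v)=\sup_{y\in\operatorname{ri}B}\{\langle y,v\rangle-K(x,y)\},\qquad
G_K(u,y)=\sup_{x\in\operatorname{ri}A}\{K(x,y)-\langle x,u\rangle\}.\tag{4.5}
$$

No corner points occur here, so equivalent saddle-elements have the same bracket.

Let $K'$ be a minimax extension of $K$, so that $\underline K\le K'\le\overline K$. By (4.2) and the closedness of the saddle-element, $K'\ge K$ when $x\in\operatorname{ri}A$, and $K'\le K$ when $y\in\operatorname{ri}B$. Then (4.5) gives $G_{K'}\ge G_K$ and $F_{K'}\ge F_K$. Hence $K$ is closed.

Finally, $F_K(x,\cdot)\not\equiv+\infty$ means that $K(x,\cdot)$ has an affine minorant. This holds for $x\in A$ by (B), and fails for $x\notin A$ by (4.1). So the first domain is $A$, and similarly the second is $B$. Both are non-empty, so the bracket is proper. ∎

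**Theorem 2.** *Let $\{A,B,K\}$ be a closed saddle-element. Then $\underline L$ and $\overline L$ depend only on its equivalence class. There are non-empty convex sets $C,D$ such that (4.3) and the equalities in the cases (4.4) hold with $\underline L,\overline L,C,D$ in place of $\underline K,\overline K,A,B$. In particular, $C\times D$ is the set where both conjugates are finite.*

*The saddle-elements $\{C,D,\underline L\}$ and $\{C,D,\overline L\}$ are closed and equivalent. Starting from any saddle-element equivalent to them, the same construction returns the class of $\{A,B,K\}$.*

*Proof.* Let $(F,G)$ be the proper minimal bracket given by Lemma 3. By (3.5), $\underline L$ and $\overline L$ are the least and greatest members of $[G,F]$. Lemma 2, applied to $(G,F)$, gives everything but the last sentence. A saddle-element equivalent to $\{C,D,\underline L\}$ is closed, and its extension has bracket $(G,F)$ by Lemmas 2 and 3. Its conjugates therefore lie in $[F,G]$, and by Lemma 2 they restrict to saddle-elements equivalent to $\{A,B,K\}$. ∎

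## 5. Minimax theorem.

The recession conditions of [7, §7] are the following.

**(I)** There is no $z\ne0$ such that, for all $x\in\operatorname{ri}A$ and $y\in\operatorname{ri}B$, the points $x+\lambda z$ with $\lambda\ge0$ stay in $A$ and $K(x+\lambda z,y)$ is non-decreasing in $\lambda$.

**(II)** There is no $w\ne0$ such that, for all $x\in\operatorname{ri}A$ and $y\in\operatorname{ri}B$, the points $y+\lambda w$ with $\lambda\ge0$ stay in $B$ and $K(x,y+\lambda w)$ is non-increasing in $\lambda$.

Let $C$ be the set of slopes of the affine majorants of the functions $K(\cdot,y)$ on $A$, for $y\in B$. Let $D$ be the set of slopes of the affine minorants of the functions $K(x,\cdot)$ on $B$, for $x\in A$. These are the sets of Theorem 2, though the proof below does not use that fact. The theorem contains [7, Theorem 8] and also the criterion by relative interiors stated in [7, §1].

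**Theorem 3.** *Let $\{A,B,K\}$ be a closed saddle-element. If* (I) *holds, or if $0\in\operatorname{ri}C$, then*

$$
\max_{x\in A}\inf_{y\in B}K(x,y)=\inf_{y\in B}\sup_{x\in A}K(x,y)<+\infty.\tag{5.1}
$$

*If* (II) *holds, or if $0\in\operatorname{ri}D$, then*

$$
-\infty<\sup_{x\in A}\inf_{y\in B}K(x,y)=\min_{y\in B}\sup_{x\in A}K(x,y).\tag{5.2}
$$

*If one hypothesis from each pair holds, then $K$ has a saddle-point in $A\times B$.*

*Proof.* Put $\beta=\inf_B\sup_AK$. Every $x\in A$ satisfies $\inf_BK(x,\cdot)\le\beta$, so (5.1) is trivial if $\beta=-\infty$. Assume $\beta>-\infty$. We must show that $\beta<+\infty$ and find $z\in A$ with $K(z,\cdot)\ge\beta$ on $B$.

Let $H$ be the set of all $(u,c)\in R^m\times R$ such that the affine function $\langle\cdot,u\rangle+c$ majorizes $K(\cdot,y)$ on $A$ for some $y\in B$. This set is convex because $K$ is convex in $y$, and its projection on $R^m$ is $C$. Give $K(\cdot,y)$ the value $-\infty$ off $A$. Closedness then says:

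$$
\text{for }y\in\operatorname{ri}B,\ \ K(\cdot,y)\text{ is an infimum on }R^m\text{ of functions from }H.\tag{5.3}
$$

In particular $H$ is not empty. By the definition of $\beta$, it is disjoint from $\{(0,\gamma)\mid\gamma<\beta\}$. So (D) provides $(z,t)\in R^m\times R$ with

$$
\langle z,u\rangle+tc\ge t\gamma\qquad\text{for all }(u,c)\in H\text{ and all real }\gamma<\beta,\tag{5.4}
$$

not always with equality. Letting $\gamma\to-\infty$ shows that $t\ge0$.

Suppose $t=0$. Then $\langle z,\cdot\rangle$ is non-negative on $C$ and positive somewhere on $C$, so $z\ne0$ and $0\notin\operatorname{ri}C$. Every function from $H$ is non-decreasing in the direction $z$. By (5.3), so is $K(\cdot,y)$ for each $y\in\operatorname{ri}B$. In particular it stays above $-\infty$ along any half-line in that direction starting in $A$, so the half-line stays in $A$. Thus (I) fails too, contrary to hypothesis.

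We may therefore take $t=1$. Now (5.4) says that every function from $H$ is at least $\beta$ at $z$. Hence $\beta<+\infty$, and (5.3) gives $K(z,y)\ge\beta$ for all $y\in\operatorname{ri}B$. This forces $z\in A$, and (C) extends the inequality to all $y\in B$. This proves (5.1).

To get (5.2), apply (5.1) to the function $(y,x)\mapsto-K(x,y)$ on $B\times A$. For that function, (I) becomes (II) and $C$ becomes $-D$. If both (5.1) and (5.2) hold, with the extrema attained at $z$ and $w$, then $K(x,w)\le\beta\le K(z,y)$ for all $x\in A$ and $y\in B$. So $(z,w)$ is a saddle-point. ∎
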